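\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\title{How Many Random Bits Does Convex Optimization\\ with Two-Point Feedback Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With two function values per round, the optimal average regret of $d$-dimensional bandit convex optimization is of order $\sqrt{d/T}$, whether or not the losses are smooth. We show that the two cases separate once random bits are counted. For smooth losses, about $\log d$ bits per round suffice. For Lipschitz losses and an adaptive adversary, the optimal regret with $b$ bits per round on average is $\sqrt{d/T}+d/\sqrt{bT}$ up to logarithmic factors, so the optimal rate takes nearly $d$ bits per round. The proof uses optimal transport to hide the slope of a convex function from any given set of $e^{cd}$ points. It also shows that in high dimension, deterministic minimization of a single convex function to accuracy $\epsilon$ takes $\Omega(d/(\epsilon^2\log N))$ rounds of $N$ parallel evaluations.
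\end{abstract}

\section{Introduction}

Bandit convex optimization with two-point feedback \cite{ADX} is the following game on the Euclidean unit ball $\Wcal\subset\reals^d$. In round $t$, an adversary who has seen the earlier rounds secretly selects a convex $1$-Lipschitz function $f_t:\reals^d\to\reals$. The learner selects a prediction $w_t\in\Wcal$ and two query points $x_t,y_t\in\Wcal$, and is then told $f_t(x_t)$ and $f_t(y_t)$. The learner's regret $R_T$ is the supremum, over adversaries and over $w^*\in\Wcal$, of
\[
\E\left[\frac1T\sum_{t=1}^T\bigl(f_t(w_t)-f_t(w^*)\bigr)\right].
\]
Always predicting $0$ gives $R_T\le 1$. Other radii and Lipschitz constants are handled by rescaling.

For non-smooth losses, the first guarantees for two-point methods were of order $d/\sqrt T$ at best \cite{ADX,NS}. Duchi et al.\ \cite{DJWW} identified $\sqrt{d/T}$ as the optimal rate for smooth stochastic problems, and came within a logarithmic factor of it for non-smooth ones. Shamir \cite{Shamir} then proved that the symmetric difference $f_t(w_t+\delta u_t)-f_t(w_t-\delta u_t)$, with $u_t$ uniform on the sphere, gives $R_T=O(\sqrt{d/T})$ for all Lipschitz losses. As far as regret is concerned, smoothness is therefore irrelevant.

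Shamir's argument rests on concentration of measure, and so on a fresh $d$-dimensional random vector in every round. For smooth losses this is wasteful. A difference along one random coordinate (as in, e.g., \cite{CLL}) gives the same rate from $\lceil\log_2 d\rceil$ bits per round, because its bias vanishes with $\delta$. Is the additional randomness a feature of one algorithm, or is it the price of non-smoothness? We show that it is the price of non-smoothness:
\begin{itemize}
\item A learner who uses $B$ random bits in total, spread over the rounds in any way, has regret $\Omega(\min\{1,d/(\sqrt B\log d)\})$. The optimal rate thus needs $\Omega(d/\log^2d)$ bits per round on average. With the budget that suffices for smooth losses, the early rate $d/\sqrt T$ cannot be improved by more than logarithmic factors. A simple algorithm matches this tradeoff up to logarithmic factors.
\item More queries are no substitute for randomness. A deterministic learner with $e^{o(d)}$ simultaneous queries per round has regret $1-o(1)$ for every $T$. For smooth losses, $d+1$ deterministic queries already give the full-information rate \cite{ADX}.
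\item A similar obstacle arises for one fixed function. In high dimension, a deterministic method making $N$ evaluations per round needs $\Omega(d/(\epsilon^2\log N))$ rounds to reach accuracy $\epsilon$. A randomized method with $N=2d$ needs $O(1/\epsilon^2)$ rounds.
\end{itemize}

We know of no earlier lower bound on the number of random bits in this game. Bounded randomness has been studied in repeated games \cite{NO,GV}, and the price of determinism in non-convex optimization \cite{Kornowski}. The closest lower bounds for convex functions count exact evaluations of a fixed function. Kerger \cite{Kerger} proved that deterministic methods need $\tilde\Omega(d^2)$ of them at accuracy of order $d^{-1/2}$, and Zhang et al.\ \cite{Zhang} proved $\tilde\Omega(d\min\{d,\epsilon^{-2}\})$ for randomized methods. To bound rounds, these results must be divided by $N$, whereas ours is divided by $\log N$.

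The following example shows what goes wrong with few random bits. Take $\theta\in\{\pm1/\sqrt d\}^d$ and let $f(x)=\max_s\inner{s,x}$, where $s$ ranges over $\theta$ and the $d$ vectors obtained by flipping one of its signs. Then
\[
f(\pm\delta e_i)=\delta/\sqrt d\quad\text{for all $i$ and $\delta\ge0$},\qquad\text{but}\qquad f(-\theta)=-1+2/d .
\]
The function is almost linear with slope $\theta$, yet its values on the coordinate axes say nothing about $\theta$.

Our main tool does the same for an arbitrary set of $e^{cd}$ points, with no assumption on their spacing. The values assigned to the points come from transporting a Gaussian measure onto them. The adversary applies this to the queries it considers likely. The learner can then learn only by making an unlikely query, and each such query costs $\Omega(d)$ bits. The main technical step is to make the construction nearly Lipschitz in $\theta$, so that an unlikely query reveals little more than it would about a linear loss.

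\section{Algorithm and Main Results}

The learner reads fair bits from a private tape. Its moves are measurable functions of the bits read and the values observed, and the queries of a round are chosen together. It \emph{uses $B$ bits} if, against every adversary, the expected number of bits read is at most $B$. The adversary may randomize, knows the learner's algorithm and sees its past queries, but does not see the tape. Neither side is computationally limited.

We write $\norm\cdot$ for the Euclidean norm, $\Pi_A$ for the projection onto a closed convex set $A$, and $c,C$ for positive numerical constants that may change between occurrences.

Algorithm~\ref{alg} is online gradient descent with a grid version of Gupal's estimator \cite{Gupal}, which compares points on opposite faces of a small cube. Here $z^{i\to k}$ denotes $z$ with its $i$-th coordinate replaced by $k$.

\begin{algorithm}
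\caption{Two-Point Optimization on a Random Grid Line}\label{alg}
\begin{algorithmic}
\STATE Input: powers of two $n\ge d$ and $K\ge2$, radius $\alpha\in(0,1)$
\STATE Set $w_1=0$, $\delta=\alpha/(K\sqrt d)$, $\eta=1/\sqrt{nT}$
\FOR{$t=1,\ldots,T$}
\STATE Predict $w_t$, set $\tilde g_t=0$, and draw $i$ uniformly from $\{1,\ldots,n\}$
\IF{$i\le d$}
\STATE Draw $z$ uniformly from $\{1,\ldots,K\}^d$
\STATE Use the two queries to set $\tilde g_t=\frac{n}{\delta K}\left(f_t(w_t+\delta z^{i\to K})-f_t(w_t+\delta z^{i\to1})\right)e_i$
\ENDIF
\STATE Set $w_{t+1}=\Pi_{(1-\alpha)\Wcal}(w_t-\eta\tilde g_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} reads $\log_2n+\frac{d^2}{n}\log_2K$ bits per round in expectation, and
\[
R_T\le\sqrt{n/T}+\sqrt{8/K}+3\alpha .
\]
This holds even if the adversary sees all bits read in earlier rounds.
\end{theorem}

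Our main result says that no learner makes much better use of its bits.

\begin{theorem}\label{thm:main}
There are numerical constants $c,d_0>0$ such that for all $d\ge d_0$ and all $T$, every learner that uses $B$ bits has
\[
R_T\ge c\min\left\{1,\frac{d}{\sqrt B\,\log d}\right\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge d_0$.
\begin{enumerate}
\item For $b\ge2\log_2(2T)$, the optimal regret $R^*$ of learners that use $bT$ bits satisfies
\[
c\min\left\{1,\frac{d}{\sqrt{bT}\log d}\right\}\le R^*\le C\left(\sqrt{\frac dT}+d\sqrt{\frac{\log(2T)}{bT}}\right).
\]
\item For $\epsilon\le c$, attaining regret $\epsilon$ at any horizon takes at least $cd^2/(\epsilon^2\log^2d)$ bits. It can be done with $Cd^2\log(1/\epsilon)/\epsilon^2$ bits in $Cd/\epsilon^2$ rounds.
\end{enumerate}
\end{corollary}
\begin{proof}
Both lower bounds restate Theorem~\ref{thm:main}. For the first upper bound, let $K$ and $n$ be the least powers of two with $K\ge\max\{2,T\}$ and $n\ge\max\{d,2d^2\log_2(2T)/b\}$. If $n\ge T$, predict $0$ throughout. Otherwise each of the two terms in the bit count of Theorem~\ref{thm:upper} is at most $b/2$. For the second, take $n<2d$, $K=\Theta(\epsilon^{-2})$ and $T=\Theta(d/\epsilon^2)$. In both cases $\alpha$ can be arbitrarily small.
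\end{proof}

The term $\sqrt{d/T}$ is necessary even with unlimited randomness \cite{DJWW}, so the corollary determines the tradeoff up to logarithmic factors. When the possible queries of each round can be foreseen, we get a sharper conclusion.

\begin{theorem}\label{thm:declared}
Let $N\ge2$. Suppose that before $f_t$ is chosen, the learner announces a set $Q_t$ of at most $N$ points, and that its feedback is the restriction of $f_t$ to $Q_t$. Then for all $d$ and $T$, and with any amount of randomness,
\[
R_T\ge1-40\sqrt{\frac{\log N}{d}}.
\]
\end{theorem}

This covers deterministic learners with $N$ queries per round, for which the losses in the proof can be fixed in advance. With $N=2^{b+1}$, it also covers two-point learners that read at most $b$ bits per round, if the adversary sees these bits after the round.

In both cases the transition occurs at $\log N=\Theta(d)$. For two-point learners this follows from Theorem~\ref{thm:upper}. A deterministic learner can query all $K^d$ grid points and replace $\tilde g_t$ by its mean, with the same guarantee.

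Our last result concerns zero-order optimization of a single function.

\begin{theorem}\label{thm:fixed}
Let $N\ge2$ and $C(\log(dN)/d)^{1/6}\le\epsilon\le1/40$. Suppose that a deterministic algorithm evaluates $f$ at $N$ points of $\Wcal$ per round, and finds an $\epsilon$-minimizer over $\Wcal$ of every convex $1$-Lipschitz $f$. Then in the worst case it takes at least $cd/(\epsilon^2\log N)$ rounds.
\end{theorem}

In contrast, a randomized method can evaluate the differences of Algorithm~\ref{alg} for all $d$ coordinates at once. By the proof below, the resulting estimator has second moment at most $1$, so the average iterate is an $\epsilon$-minimizer in expectation after $O(1/\epsilon^2)$ rounds.

We do not know whether the logarithmic gaps in Corollary~\ref{cor} can be closed. Also, Theorem~\ref{thm:main} relies on the adversary seeing past queries, and we do not claim it for oblivious adversaries.

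\section{Proof of Theorem \ref{thm:upper}}

Condition on the past and on $f_t$, and drop the subscript $t$. Since $\norm{\delta z}\le\alpha$, all queries lie in $\Wcal$. For each grid point $z$, fix a subgradient $s(z)$ of $f$ at $w+\delta z$, so that $\norm{s(z)}\le1$. Let
\[
\Delta_i=\frac{f(w+\delta z^{i\to K})-f(w+\delta z^{i\to1})}{\delta K},\qquad a_k=s_i(z^{i\to k}).
\]
Summing the subgradient inequalities along the grid line gives $\sum_{k<K}a_k\le K\Delta_i\le\sum_{k>1}a_k$. Hence
\[
\Delta_i^2\le\frac1K\sum_ka_k^2,\qquad
\Bigl(\Delta_i-\frac1K\sum_ka_k\Bigr)^2\le\frac{(|a_1|+|a_K|)^2}{K^2}\le\frac2K\cdot\frac1K\sum_ka_k^2 .
\]
Averaging over $z$ and summing over $i\le d$, we get
\[
\E\norm{\tilde g}^2=n\sum_i\E\Delta_i^2\le n,\qquad \norm{\E\tilde g-\E s(z)}^2\le2/K.
\]
Let $w'=(1-\alpha)w^*$. For every $z$ we have $f(w)-f(w^*)\le\inner{s(z),w-w'}+3\alpha$, and therefore
\[
f(w)-f(w^*)\le\inner{\E\tilde g,w-w'}+\sqrt{8/K}+3\alpha .
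\]
The theorem now follows from the bound $\sum_t\inner{\tilde g_t,w_t-w'}\le\frac1{2\eta}+\frac\eta2\sum_t\norm{\tilde g_t}^2$ for online gradient descent \cite{Zinkevich}. The bit count is immediate. \qed

\section{Proof of Theorems \ref{thm:main} and \ref{thm:declared}}

The hidden slope $\theta$ will be drawn from $\gamma=\mathcal N(0,I/d)$. Every $1$-Lipschitz $h$ satisfies $\E_\gamma e^{\lambda(h-\E_\gamma h)}\le e^{\lambda^2/(2d)}$ for all real $\lambda$ \cite{Ledoux}. In particular $\norm\theta$ has variance at most $1/d$, so $1-1/d\le\E\norm\theta\le1$. We use three more standard consequences, valid for closed sets $A$, $1$-Lipschitz functions $h,h_1,\ldots,h_k$ and probability measures $\nu$:
\begin{align}
\E_\gamma\dist(\theta,A)&\le\sqrt{2\log(1/\gamma(A))/d},\label{eq:g1}\\
\E_\gamma\max_ih_i&\le\max_i\E_\gamma h_i+\sqrt{2\log(k)/d},\label{eq:g2}\\
\E_\nu h&\le\E_\gamma h+\sqrt{2\KL(\nu\|\gamma)/d}.\label{eq:g3}
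\end{align}
We also use the Gaussian logarithmic Sobolev inequality \cite{Ledoux}: if $d\nu/d\gamma$ is proportional to $p$, and $\sqrt p$ is Lipschitz, then
\begin{equation}\label{eq:lsi}
\KL(\nu\|\gamma)\le\frac1{2d}\E_\nu\norm{\nabla\log p}^2 .
\end{equation}

For a finite non-empty set $Q\subset\reals^d$ with values $(v_q)_{q\in Q}$, define
\[
\psi(s)=\max_{q\in Q}\bigl(\inner{s,q}-v_q\bigr),\qquad C_q=\{s:\inner{s,q}-v_q=\psi(s)\}.
\]
The \emph{cells} $C_q$ are closed and convex, cover $\reals^d$, and overlap only in null sets. For every $s$ and every $q\in Q$,
\begin{equation}\label{eq:touch}
\inner{s,q}-\psi(s)\le v_q,\qquad\text{with equality if and only if }s\in C_q .
\end{equation}
So $C_q$ is the set of slopes at $q$ that the values do not rule out. The first lemma lets us make all these sets large. It is the usual variational argument for semi-discrete optimal transport \cite{AHA}, in a form that allows points to be added.

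\begin{lemma}\label{lem:cells}
Let $\nu$ be a probability measure with a density and mean zero. Let $Q$ have given values, let $Q'$ be a finite set disjoint from $Q$, and let $0<\mu<1/|Q'|$. Then values can be assigned to $Q'$ so that, among the cells of $Q\cup Q'$, we have $\nu(C_q)=\mu$ for all $q\in Q'$.
\end{lemma}
\begin{proof}
Let $\psi$ be the function associated with $Q$. Consider the convex function of the new values
\[
\Phi(v)=\E_{s\sim\nu}\max\Bigl\{\psi(s),\max_{q\in Q'}(\inner{s,q}-v_q)\Bigr\}+\mu\sum_{q\in Q'}v_q .
\]
Ties have probability zero, so $\Phi$ is differentiable, with $\partial\Phi/\partial v_q=\mu-\nu(C_q)$. Writing $v_q^\pm$ for the positive and negative parts, Jensen's inequality gives
\[
\Phi(v)\ge-|\psi(0)|+(1-\mu|Q'|)\max_{q\in Q'}v_q^-+\mu\sum_{q\in Q'}v_q^+ .
\]
Hence $\Phi$ has a minimizer, and its gradient vanishes there. To make the choice measurable, we take the minimizer of least norm.
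\end{proof}

We interpolate the values using only slopes close to $\theta$. For $r\ge0$, let
\[
M(x,\theta,r)=\max_{\norm{s-\theta}^2\le r}\bigl(\inner{s,x}-\psi(s)\bigr).
\]
This function is convex in $x$, and $M(\cdot,\theta,r)-\inner{\theta,\cdot}$ is $\sqrt r$-Lipschitz.

\begin{lemma}\label{lem:mask}
Let $N\ge2$, $1\le|Q|\le N$ and $\rho=8\sqrt{\log(N)/d}$. There are values on $Q$ and a closed convex set $\Theta\subseteq(1+\rho)\Wcal$ with $\gamma(\Theta)\ge1/2$, such that
\[
M(q,\theta,r)=v_q\qquad\text{for all }q\in Q,\ \theta\in\Theta,\ r\ge\rho^2 .
\]
\end{lemma}
\begin{proof}
Give one point the value $0$, and apply Lemma~\ref{lem:cells} to the others with $\nu=\gamma$ and $\mu=1/|Q|$. Then every cell has measure $1/|Q|$. The function
\[
h(\theta)=\max\Bigl\{\dist(\theta,\Wcal),\ \max_q\dist(\theta,C_q)\Bigr\}
\]
is convex. Since $\E\dist(\theta,\Wcal)\le1/\sqrt d$, inequalities (\ref{eq:g1}) and (\ref{eq:g2}) give
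\[
\E h\le\sqrt{2\log(N)/d}+\sqrt{2\log(N+1)/d}\le\rho/2.
\]
By Markov's inequality, $\Theta=\{h\le\rho\}$ has measure at least $1/2$. If $\theta\in\Theta$ and $r\ge\rho^2$, the ball in the definition of $M$ meets every cell, and (\ref{eq:touch}) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:declared}]
Draw $\theta\sim\gamma$ and let $w^*=-\theta/\norm\theta$. In round $t$, obtain $M_t$ and $\Theta_t$ by applying Lemma~\ref{lem:mask} to $Q_t$, which we may assume is non-empty. Play
\[
f_t=\frac{M_t(\cdot,\Pi_{\Theta_t}\theta,\rho^2)}{1+2\rho}.
\]
This function is convex and $1$-Lipschitz, and its values on $Q_t$ do not depend on $\theta$. By induction, all the $Q_t$ and $w_t$ are independent of $\theta$. Moreover,
\[
(1+2\rho)\bigl(f_t(w_t)-f_t(w^*)\bigr)\ge\norm\theta+\inner{\theta,w_t}-2\rho-2\dist(\theta,\Theta_t).
\]
By (\ref{eq:g1}), the right side has mean at least $1-1/d-2\rho-2\sqrt{2\log(2)/d}\ge1-3\rho$. So the regret, averaged over $\theta$, is at least $(1-3\rho)/(1+2\rho)\ge1-5\rho$, and the same holds for some fixed $\theta$.
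\end{proof}

For Theorem~\ref{thm:main} we must also limit what a query outside $Q$ reveals. The maximizer in the definition of $M$ need not be uniformly Lipschitz in $\theta$. We will see that moving $\theta$ mostly reparametrizes its path as a function of $r$, so that averaging over $r$ repairs this up to a logarithm. We need the following endpoint version of Young's integral estimate \cite{Young}, which is proved in Appendix~\ref{app:young}.

\begin{lemma}\label{lem:young}
Let $p:\reals\to\reals^d$ and $\beta:\reals\to\reals$ satisfy $\norm{p(r)-p(r')}\le|r-r'|^{1/2}$, $|\beta(r)-\beta(r')|\le\tau|r-r'|^{1/2}$ and $\beta(0)=0$. Then for every interval $I\subseteq[0,1]$ and integer $J\ge1$,
\[
\left\|\int_I\bigl(p(r+\beta(r))-p(r)\bigr)\,dr\right\|\le14J\tau+2\cdot2^{-J/2}.
\]
\end{lemma}

From now on $\rho=1/20$, $N=e^{\rho^2d/64}$, and $d$ exceeds a large numerical constant. The next lemma is the central one.

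\begin{lemma}\label{lem:key}
For every $Q$ with $1\le|Q|\le N$, there is a function $F:\reals^d\times\reals^d\to\reals$ such that:
\begin{enumerate}
\item[(a)] $F(\cdot,\theta)$ is convex and $2$-Lipschitz for every $\theta$.
\item[(b)] For $q\in Q$, the value $F(q,\theta)$ does not depend on $\theta$.
\item[(c)] $F(\cdot,\theta)-\inner{\theta,\cdot}$ is $\ell(\theta)$-Lipschitz, where $\ell$ is a $1$-Lipschitz function with $\E_\gamma\ell\le1/8$.
\item[(d)] $F$ is smooth in $\theta$, and $\norm{\nabla_\theta F(x,\theta)-\nabla_\theta F(y,\theta)}\le L\norm{x-y}$, where $L=C\log d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $M$ and $\Theta$ from Lemma~\ref{lem:mask}. With $I=[\rho^2,4\rho^2]$ and $Z$ a standard Gaussian vector, define
\[
\bar M(x,\theta)=\frac1{|I|}\int_IM(x,\theta,r)\,dr,\qquad F(x,\theta)=\E_Z\,\bar M\bigl(x,\Pi_\Theta(\theta+Z/d)\bigr).
\]
Part (a) holds because all slopes used have norm at most $1+3\rho$, and (b) follows from Lemma~\ref{lem:mask}. Since $\norm{\Pi_\Theta(\theta+Z/d)-\theta}\le\norm Z/d+\dist(\theta,\Theta)$, part (c) holds with $\ell(\theta)=2\rho+d^{-1/2}+\dist(\theta,\Theta)$, whose mean is bounded by (\ref{eq:g1}). As a Gaussian convolution of a bounded function, $F(x,\cdot)$ is smooth. It remains to prove the inequality in (d).

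\emph{The path of maximizers.} Fix $x$ and $\theta$, and let $h(s)=\inner{s,x}-\psi(s)$, a concave function. For $r\ge0$, put
\[
A_r=\{s:h(s)\ge M(x,\theta,r)\},\qquad s(r)=\Pi_{A_r}\theta .
\]
Thus $s(r)$ is the maximizer in the definition of $M$ that is closest to $\theta$. In particular, it is a subgradient of $M(\cdot,\theta,r)$ at $x$. Call $r$ \emph{tight} if $\norm{s(r)-\theta}^2=r$. If $r$ is not tight, then $s(r)$ is a local maximizer of $h$, so $A_r$ is the set of global maximizers of $h$.

Let $r_1\le r_2$. If $r_1$ is not tight, then $s(r_2)=s(r_1)$. If it is tight, then $s(r_2)\in A_{r_1}$, and the Pythagorean inequality for projections gives $r_2\ge\norm{s(r_2)-\theta}^2\ge\norm{s(r_2)-s(r_1)}^2+r_1$. In either case,
\begin{equation}\label{eq:holder}
\norm{s(r_2)-s(r_1)}\le|r_2-r_1|^{1/2}.
\end{equation}
Setting $s(r)=\theta$ for $r<0$ extends this to the whole line.

\emph{Moving the center.} Let $\tilde s$ be the corresponding path for another center $\tilde\theta$, and let $\tau=\norm{\tilde\theta-\theta}$. For $r\ge0$, set
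\[
\tilde r=r+\dist^2(\tilde\theta,A_r)-\dist^2(\theta,A_r)\ \ge\ \dist^2(\tilde\theta,A_r).
\]
We claim that $\tilde s(\tilde r)=\Pi_{A_r}\tilde\theta$. If $r$ is tight, the ball of squared radius $\tilde r$ around $\tilde\theta$ meets the superlevel set $A_r$ in this point alone, so the point is the unique maximizer of $h$ on that ball. If $r$ is not tight, the point lies in that ball and is the global maximizer closest to $\tilde\theta$. This proves the claim, and as projections are non-expansive, $\norm{\tilde s(\tilde r)-s(r)}\le\tau$.

The function $\dist^2(\cdot,A_r)$ has the $2$-Lipschitz gradient $2(\mathrm{Id}-\Pi_{A_r})$. Therefore
\[
|\tilde r-r-\beta(r)|\le\tau^2,\qquad\text{where }\ \beta(r)=2\inner{\theta-s(r),\tilde\theta-\theta}.
\]
Applying (\ref{eq:holder}) to $\tilde s$, we obtain $\norm{\tilde s(r+\beta(r))-s(r)}\le2\tau$. Applying it to $s$ shows that $\beta$ meets the conditions of Lemma~\ref{lem:young} with constant $2\tau$. That lemma, with $p=\tilde s$ and $J=\lceil2\log_2d\rceil$, now gives
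\begin{equation}\label{eq:almost}
\left\|\frac1{|I|}\int_Is(r)\,dr-\frac1{|I|}\int_I\tilde s(r)\,dr\right\|\le C\tau\log d+\frac Cd .
\end{equation}

\emph{Removing the additive term.} The two averages in (\ref{eq:almost}) are subgradients of $\bar M(\cdot,\theta)$ and $\bar M(\cdot,\tilde\theta)$ at the arbitrary point $x$. Integrate them along the segment between two points $x\ne y$, and use that $\Pi_\Theta$ is non-expansive. This shows that
\[
D(\theta)=\frac{\bar M(x,\Pi_\Theta\theta)-\bar M(y,\Pi_\Theta\theta)}{\norm{x-y}}
\quad\text{satisfies}\quad
|D(\theta)-D(\tilde\theta)|\le C\norm{\theta-\tilde\theta}\log d+\frac Cd .
\]
Let $D_1(\theta)=\inf_{\tilde\theta}\{D(\tilde\theta)+C\norm{\theta-\tilde\theta}\log d\}$ and $D_2=D-D_1$. Then $D_1$ is $C\log d$-Lipschitz, and so is its Gaussian convolution. Also $|D_2|\le C/d$, so the derivative of $\E D_2(\theta+Z/d)$ in a unit direction $u$, which equals $d\,\E[D_2(\theta+Z/d)\inner{Z,u}]$, is at most $C$. Since $\E D(\theta+Z/d)=(F(x,\theta)-F(y,\theta))/\norm{x-y}$, part (d) follows.
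\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $x_t\ne y_t$, since a repeated query can be moved by a fixed rule and its answer ignored.

\emph{The adversary.} Given the queries and answers of the rounds before $t$, let $\Omega_t$ be the set of tapes on which the learner, fed these answers, makes these queries. Call a pair $(x,y)$ \emph{likely} if the tapes in $\Omega_t$ that lead to $(x_t,y_t)=(x,y)$ have measure greater than $3/N$ times that of $\Omega_t$. There are at most $N/3$ likely pairs. Let $Q_t$ consist of their points and the origin, so that $|Q_t|\le N$. Let $F_t$ and $\ell_t$ be given by Lemma~\ref{lem:key} for $Q_t$. They are determined by the past queries and answers.

Let $\epsilon\in(0,1/2]$ be a parameter. The adversary draws $\theta\sim\gamma$ once. In each round it draws an independent $\xi_t$, uniform on the unit sphere of $\reals^{d+1}$, and plays
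\[
f_t(x)=\tfrac12\bigl(\epsilon F_t(x,\theta)+\inner{\xi_t,(x,1)}\bigr).
\]
By (a), this function is convex and $1$-Lipschitz.

\emph{Few rounds are unlikely.} This step is a pathwise form of the entropy accounting in \cite{NO,GV}. Let $U$ be the number of rounds whose query pair is not likely. Each such round multiplies the measure of $\Omega_t$ by at most $3/N$. If the run reads $k$ bits, then every tape beginning with these bits lies in $\Omega_{T+1}$. Hence $2^{-k}\le(3/N)^U$, and
\begin{equation}\label{eq:U}
\E U\le\frac{B}{\log_2(N/3)}\le\frac{CB}{d}.
\end{equation}

\emph{An unlikely round reveals little.} Let $u=(x_t-y_t)/\norm{x_t-y_t}$ and $\zeta_1=(u,0)$. Write $(y_t,1)=\inner{y_t,u}\zeta_1+a\zeta_2$, where $\zeta_2$ is a unit vector orthogonal to $\zeta_1$ and $a\ge1$. Given the queries, the two answers are equivalent to the vector $Y_t\in\reals^2$ with coordinates
\[
Y_{t,1}=\frac{2(f_t(x_t)-f_t(y_t))}{\norm{x_t-y_t}},\qquad
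Y_{t,2}=\frac{2f_t(y_t)-\inner{y_t,u}Y_{t,1}}{a}.
\]
Then $Y_t=m_t(\theta)+(\inner{\xi_t,\zeta_1},\inner{\xi_t,\zeta_2})$, where $m_t$ is the contribution of $\epsilon F_t$. If the pair is likely, $m_t$ is constant by (b). In every round, (b), (d) and $0\in Q_t$ give $\norm{\nabla_\theta F_t(y_t,\theta)}\le L$. So the coordinates of $m_t$ have gradients of norm at most $\epsilon L$ and $2\epsilon L$, and its Jacobian $m_t'$ has norm at most $3\epsilon L$.

The noise in $Y_t$ has density $\varphi(z)\propto(1-\norm z^2)_+^\kappa$, where $\kappa=(d-3)/2$. Its Fisher information is
\[
\int\frac{\norm{\nabla\varphi}^2}{\varphi}=4\kappa^2(\kappa+1)\int_0^1v(1-v)^{\kappa-2}\,dv=\frac{4\kappa(\kappa+1)}{\kappa-1}\le Cd .
\]
The tape and $Y_1,\ldots,Y_{t-1}$ determine $w_t$, the queries of round $t$, and the functions $m_t$ and $\ell_t$. Given the tape and $\theta$, the sequence $Y=(Y_1,\ldots,Y_T)$ therefore has density $p(Y\mid\theta)=\prod_t\varphi(Y_t-m_t(\theta))$. Its square root is Lipschitz in $\theta$, because $\kappa\ge2$. The score is
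\[
\nabla_\theta\log p(Y\mid\theta)=-\sum_tm_t'(\theta)^\top\frac{\nabla\varphi}{\varphi}\bigl(Y_t-m_t(\theta)\bigr).
\]
By the symmetry of $\varphi$, the summands are martingale differences given the tape and $\theta$. They vanish in likely rounds, so by (\ref{eq:U}),
\[
\E\norm{\nabla_\theta\log p(Y\mid\theta)}^2\le C\epsilon^2L^2d\,\E U\le C\epsilon^2L^2B .
\]
Let $\nu$ be the posterior of $\theta$ given the tape and $Y$. Its density with respect to $\gamma$ is proportional to $p(Y\mid\theta)$, so (\ref{eq:lsi}) yields $\E\KL(\nu\|\gamma)\le C\epsilon^2L^2B/d$. Choose $\epsilon=\min\{1/2,\,cd/(L\sqrt B)\}$, with $c$ small enough that
\[
\sqrt{2\,\E\KL(\nu\|\gamma)/d}\le1/12 .
\]

\emph{The regret.} Let $w^*=-\theta/\norm\theta$. The vector $\xi_t$ is centered and independent of $(w_t,\theta)$, so (c) gives
\[
\E[f_t(w_t)-f_t(w^*)]\ge\frac\epsilon2\,\E\bigl[\norm\theta-h_t(\theta)\bigr],\qquad h_t(\theta)=2\ell_t(\theta)-\inner{\theta,w_t}.
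\]
Given the tape and $Y$, the function $h_t$ is fixed, is $3$-Lipschitz, and has $\E_\gamma h_t\le1/4$. By (\ref{eq:g3}) and Jensen's inequality, $\E h_t(\theta)\le1/4+3/12=1/2$. Since $\E\norm\theta\ge3/4$, every round contributes at least $\epsilon/8$. Averaging over $t$ and then fixing a suitable $\theta$, we obtain an adversary and a fixed $w^*$ for which the regret is at least $\epsilon/8$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:young}}\label{app:young}

Denote the integral by $\Lambda(p)$, and note that it is linear in $p$. For $j\ge0$, let $p_j(r)=2^j\int_0^{2^{-j}}p(r+v)\,dv$, and define $\beta_j$ in the same way. These functions are continuously differentiable, with
\[
\norm{p_j-p}\le2^{-j/2},\qquad\norm{p_j'}\le2^{j/2},\qquad|\beta_j-\beta|\le\tau2^{-j/2},\qquad|\beta_j'|\le\tau2^{j/2}.
\]
On $I$ we also have $|\beta|\le\tau$ and $|\beta_j|\le2\tau$. It follows that $\norm{\Lambda(p_0)}\le\tau$ and $\norm{\Lambda(p-p_J)}\le2\cdot2^{-J/2}$.

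For $0\le j<J$, let $\pi=p_{j+1}-p_j$, so that $\norm\pi\le2\cdot2^{-j/2}$ and $\norm{\pi'}\le3\cdot2^{j/2}$. Write
\begin{align*}
\Lambda(\pi)={}&\int_I\bigl(\pi(r+\beta)-\pi(r+\beta_j)\bigr)\,dr-\int_I\pi(r+\beta_j)\,\beta_j'\,dr\\
&+\left(\int_I\pi(r+\beta_j)(1+\beta_j')\,dr-\int_I\pi(r)\,dr\right).
\end{align*}
The first two terms have norm at most $3\tau$ and $2\tau$. By the fundamental theorem of calculus, the first integral in the parentheses is the oriented integral of $\pi$ between the endpoints of $I$, each displaced by at most $2\tau$. So the third term has norm at most $8\tau$. Thus $\norm{\Lambda(\pi)}\le13\tau$, and summing over $j$ proves the lemma. \qed

\section{Proof of Theorem \ref{thm:fixed}}

We use Nemirovski's chain of shifted linear functions \cite{Nemirovski}, with each link replaced by a function whose slope stays hidden for a whole phase. Spending a block of value queries on each link also appears in \cite{Wu}, and keeping sets of consistent slopes large in measure appears in \cite{Kerger}. Lemma~\ref{lem:cells} is what lets us answer a whole batch at a cost logarithmic in its size. Set
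\[
m=\lfloor(40\epsilon)^{-2}\rfloor,\qquad k=\left\lfloor\frac{d}{1000\log(4N)}\right\rfloor,\qquad\sigma=8\sqrt{\frac{\log(dN)}{d}}.
\]
If the constant $C$ in the theorem is large enough, then $d$ is large, $1\le m\le d$, $k\ge2$ and $m^{3/2}\sigma\le1/18$. We count the algorithm's output as a query in one further round. It then suffices to answer $mk$ rounds so that no query is an $\epsilon$-minimizer. Divide these rounds into $m$ phases of $k$ rounds. Phase $j$ will produce a vector $\theta_j$, finitely many slopes of norm at most $2$, and a convex function $h_j$.

\emph{During phase $j$.} Let $P_j$ consist of all queries, slopes and vectors $\theta_i$ from earlier phases. It has at most $5d^2N$ elements, each of norm at most $2$. By a union bound, the symmetric convex set
\[
S_j=\{s:\norm s\le2,\ |\inner{s,p}|\le\sigma\text{ for all }p\in P_j\}
\]
has $\gamma(S_j)\ge0.9$. Let $\nu_j=\gamma(\cdot\mid S_j)$, and start afresh with $Q=\{0\}$ and $v_0=0$. In the $l$-th round of the phase, add to $Q$ the queried points that are not yet in it, using Lemma~\ref{lem:cells} with $\nu=\nu_j$ and $\mu=(4N)^{-l}$. Answer each query $q$ with
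\begin{equation}\label{eq:answer}
\max\Bigl\{v_q-j\sigma,\ \max_{i<j}\bigl(h_i(q)-i\sigma\bigr)\Bigr\}.
\end{equation}

\emph{At the end of phase $j$.} A cell loses mass only to cells created later. So a cell created in round $l$, where $l=0$ for the origin, retains $\nu_j$-measure at least
\[
(4N)^{-l}-\sum_{l'>l}N(4N)^{-l'}\ge\tfrac57(4N)^{-l}.
\]
In particular $\nu_j(C_0)>1/2$, so $C_0$ meets $-C_0$, and by convexity it contains $0$. This means that $v_q\ge0$ for all $q\in Q$. Also $\psi\ge0$, because $0\in Q$ and $v_0=0$.

There are at most $kN+1\le e^{d/1000}$ sets $C_q\cap S_j$, each of $\gamma$-measure at least $\frac12e^{-d/1000}$. By (\ref{eq:g1}) and (\ref{eq:g2}), $\E_\gamma\max_q\dist(\theta,C_q\cap S_j)\le1/8$. So this maximum is at most $1/4$ with probability at least $1/2$. The events $\theta\in S_j$ and $\norm\theta\ge3/4$ each have probability at least $0.9$. Choose $\theta_j$ in all three events, and choose slopes $s_q\in C_q\cap S_j$ with $\norm{s_q-\theta_j}\le1/4$. Then $\inner{s_q,\theta_j}\ge3/8$. Define
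\[
h_j(x)=\max_{q\in Q}\bigl(\inner{s_q,x}-\psi(s_q)\bigr).
\]
By (\ref{eq:touch}), $h_j(q)=v_q$ for all $q\in Q$.

\emph{The final function.} Let $f=\max_j(h_j-j\sigma)$, which is convex and $2$-Lipschitz. Let $q$ be a query of phase $j$. For $i>j$, the slopes of $h_i$ lie in $S_i$ and its intercepts are non-positive, so
\[
h_i(q)-i\sigma\le\sigma-i\sigma\le-j\sigma\le v_q-j\sigma .
\]
Hence the answer (\ref{eq:answer}) equals $f(q)$, and every query satisfies $f(q)\ge-m\sigma\ge-1/(18\sqrt m)$.

On the other hand, $\bar\theta=\sum_i\theta_i$ satisfies $\norm{\bar\theta}^2\le4m+m^2\sigma\le5m$. A slope $s$ of phase $j$ has $|\inner{s,\theta_i}|\le\sigma$ for all $i\ne j$. For $i<j$ this is because $s\in S_j$, and for $i>j$ because $\theta_i\in S_i$. Therefore $\inner{s,\bar\theta}\ge3/8-m\sigma\ge1/4$, and the point $w^*=-\bar\theta/\sqrt{5m}\in\Wcal$ has $f(w^*)\le-1/(9\sqrt m)$.

Run the construction with every answer halved before it is given to the algorithm. The objective is then the $1$-Lipschitz function $f/2$, on which every query has error at least $1/(36\sqrt m)>\epsilon$. So the algorithm needs at least $mk\ge cd/(\epsilon^2\log N)$ rounds. \qed

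\end{document}
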